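# STRONG APPROXIMATION OF THE PLANAR EMPIRICAL PROCESS BY A TREE OF WIENER PROCESSES

Claude

*Autonomous unpublished manuscript*

We give a short proof of Révész's theorem that the empirical measure of an i.i.d. uniform sample in the unit square can be approximated by Brownian and Kiefer measures. The approximation is uniform over Jordan domains whose boundary curves have a bounded number of corners and uniformly bounded first and second derivatives. The sample is routed down the tree of dyadic boxes by simple random walks embedded in independent Wiener processes. The same Wiener processes give the Haar coefficients of the Kiefer process, for all sample sizes at once. The error is $O(n^{5/12}\log n)$ a.s., against $O(n^{12/25})$ in the original theorem. One further lemma reduces it to $O(n^{3/8}\log n)$, and no construction achieves $o(n^{1/3})$.

## 1. Introduction

Strong approximations of the empirical process on the line were first obtained by Brillinger [3] and Kiefer [9], using Skorokhod embeddings. Komlós, Major and Tusnády replaced the embedding by a dyadic scheme and proved:

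**THEOREM A** ([11]). *On a suitable probability space, the empirical distribution functions $F_n$ of an i.i.d. uniform sequence in $[0,1]$ and a Kiefer process $K$ satisfy*
$$\sup_x|n(F_n(x)-x)-K(x;n)|=O(\log^2 n)\quad\text{a.s.}$$

Révész considered the empirical process $\alpha_n$ of a uniform sample in the square, indexed by a class $Q=Q(L,M)$ of domains with piecewise smooth boundary. (The definitions are in Section 2.) His main result is:

**THEOREM B** ([14], Theorem 2). *On a rich enough probability space there are versions $\bar B_n$ of Brownian measures and a version $\bar K$ of a Kiefer measure for which, a.s.,*
$$\sup_{A\in Q}|\alpha_n(A)-\bar B_n(A)|=O(n^{-1/19}),\qquad \sup_{A\in Q}|n^{1/2}\alpha_n(A)-\bar K(A;n)|=O(n^{12/25}).$$

We have taken the exponents from the published abstract. The transcription of [14] available to us shows $-1/5$ and $1/5$ in this theorem. With those values both assertions are false, as Theorem 3 below shows.

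The proof in [14] uses Poissonization, an expansion of the Poisson distribution function, quantile transforms, approximation by polygons, and the gluing of independent blocks. The closest later work is that of Massart [13], who adapted the dyadic scheme to classes of sets. Rio [15], Koltchinskii [10], and Cattaneo and Yu [4] treat classes of functions. This route rests on a sharp coupling of the binomial and normal laws, such as Tusnády's lemma; see [12] for a simplified proof of that lemma. It treats one sample size at a time, so a Kiefer process needs a further construction. The general method of [2] gives only logarithmic rates under bracketing conditions.

The aim of this paper is to prove Theorem B without any estimate of the error in a normal approximation, and without Poissonization, quantile transforms or blocks. The coupling is explicit (Lemma 1). Its error in each box is the increment of one Wiener process between a random time and the mean of that time (Lemma 2). A covering lemma and a chaining lemma, both proved in full, complete the proof. Besides elementary probability we use only the Haar basis, the Jordan curve theorem, and the strong Markov property, reflection principle and exit time of the Wiener process.

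Several ingredients are borrowed. The use of dyadic expansions, in which only boxes near the boundary of a set contribute, comes from [11], [13] and [15]. Lemmas 3 and 4 are forms of Dudley's entropy bound [6] and of chaining with brackets [7]. Storing a stack of random instructions at each vertex is a device familiar from [5] and [17]. What we have not found in the literature is the use of such stacks, each embedded in its own Wiener process, to couple the whole sample with a Kiefer process.

## 2. Notations and results

**N1.** $\lambda$ is Lebesgue measure on $I^2=[0,1]^2$, and distances are taken in the maximum norm. Fix $L\ge1$ and an integer $M\ge0$. The letter $C$ denotes constants depending only on $L$ and $M$.

**N2.** Consider the continuous curves $z:[0,1]\to I^2$ such that

(i) $z(0)=z(1)$, and $z$ is one-to-one on $[0,1)$;

(ii) $z$ is twice differentiable, with $|z'|\le L$ and $|z''|\le L$, at all but at most $M$ points of $(0,1)$, called *corners*.

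Each such curve, together with the region it encloses, is a closed domain. $Q=Q(L,M)$ is the class of these domains.

**N3.** $X_1,X_2,\dots$ are independent and uniform on $I^2$. We identify sets with their indicators and put
$$S_n(f)=\sum_{i\le n}f(X_i)-n\int f\,d\lambda,\qquad \alpha_n=n^{-1/2}S_n .$$
"Rich enough" will mean that the probability space carries a uniform random variable independent of the sample. The assumption made in [14] implies this.

**N4.** A *Kiefer measure* is a centered Gaussian family $K(f;t)$, $f\in L^2(\lambda)$, $t\ge0$, with
$$EK(f;s)K(g;t)=\min(s,t)\Big(\int fg\,d\lambda-\int f\,d\lambda\int g\,d\lambda\Big).\tag{1}$$
A *Brownian measure* is a family distributed as $K(\cdot\,;1)$. A *version* of $K$ is a family $\bar K$ with $\bar K(A;n)=K(A;n)$ a.s. for each $A\in Q$ and each $n$. Versions of Brownian measures are defined in the same way.

This agrees with [14]. On the rectangles $[0,x_1]\times[0,x_2]$, the continuous modification of $K$ is a Kiefer process. By (1), $K$ is linear and mean-square continuous in $f$. Hence $K(A;n)$ is a.s. the limit over inner dyadic approximations of $A$ that is used as the definition there.

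Our main result contains Theorem B, since $1/12>1/19$ and $5/12<12/25$.

**THEOREM 1.** *On a rich enough probability space there is a version $\bar K$ of a Kiefer measure such that*
$$\sup_{A\in Q}|S_n(A)-\bar K(A;n)|=O(n^{5/12}\log n)\quad\text{a.s.}\tag{2}$$
*The $\bar B_n=n^{-1/2}\bar K(\cdot\,;n)$ are versions of Brownian measures, and*
$$\sup_{A\in Q}|\alpha_n(A)-\bar B_n(A)|=O(n^{-1/12}\log n)\quad\text{a.s.}\tag{3}$$

The next two results are complements and are not needed for Theorem B.

**THEOREM 2.** *For the $\bar K$ constructed in Section 3, the bounds in (2) and (3) can be replaced by $O(n^{3/8}\log n)$ and $O(n^{-1/8}\log n)$ respectively.*

We claim no novelty for the rates for Brownian measures; compare [13].

**THEOREM 3.** *There is an absolute constant $c>0$, and for each $n$ a finite class $Q_n\subset Q$, such that every Brownian measure $B$ defined on the same space as the sample satisfies*
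$$P\Big\{\max_{A\in Q_n}|S_n(A)-n^{1/2}B(A)|\ge cn^{1/3}\Big\}\ge c .$$
*In particular, no construction gives $o(n^{1/3})$ in (2) or $o(n^{-1/6})$ in (3).*

## 3. Proof of Theorem 1

We begin with the construction.

**N5.** The only *box* of level $0$ is $I^2$. A box $v$ of level $l$ is halved into two boxes $v^-,v^+$ of level $l+1$, by a vertical cut if $l$ is even and by a horizontal cut if $l$ is odd. Here $v^+$ is the right or upper half and contains the cut. The boxes of level $l$ partition $I^2$, have area $2^{-l}$, and have diameter at most $2^{1-l/2}$. Those of level $4j$ are squares of side $4^{-j}$, which we call *$j$-squares*. Put
$$h_v=1_{v^+}-1_{v^-},\qquad c_v(f)=\lambda(v)^{-1}\int fh_v\,d\lambda .$$
The Haar functions $h_v$ and the constant $1$ form an orthogonal basis of $L^2(\lambda)$. For a set $A$ we have $|c_v(A)|\le1$.

**N6.** Attach independent standard Wiener processes $W_v$ to the boxes. Let $\tau_v(0)=0$, and let $\tau_v(q)$ be the first time after $\tau_v(q-1)$ at which $W_v$ is at distance $1$ from $W_v(\tau_v(q-1))$. By the strong Markov property, the increments
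$$\varepsilon_v(q)=W_v(\tau_v(q))-W_v(\tau_v(q-1))$$
are independent fair signs, and the durations $\tau_v(q)-\tau_v(q-1)$ are independent copies of the exit time $\sigma$ from $(-1,1)$. We recall that $E\sigma=1$, and that $Ee^{\theta\sigma}<\infty$ for $\theta<\pi^2/8$.

**N7.** Drop particles $1,2,\dots$ into $I^2$, one after another, under the following rule:

*The $q$-th particle to enter $v$ passes to $v^+$ if $\varepsilon_v(q)=1$, and to $v^-$ otherwise.*

Let $X_i$ be the point to which the boxes visited by particle $i$ shrink. Define
$$K(f;t)=\sum_v c_v(f)\,W_v(t\lambda(v)).$$
Let $N_{v,n}$ be the number of particles among the first $n$ that enter $v$, and put $T_{v,n}=\tau_v(N_{v,n})$. Note that $N_{v,n}$ depends only on the $W_u$ with $u\supsetneq v$.

**LEMMA 1.** *The $X_i$ are independent and uniform on $I^2$, $K$ is a Kiefer measure, and a.s.*
$$\Delta_{v,n}:=S_n(h_v)-K(h_v;n)=W_v(T_{v,n})-W_v(n\lambda(v)).\tag{4}$$

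**PROOF.** Fix $r$, and follow each particle in turn through its first $r$ steps. Every step reads a sign that has not been read before, and its label $(v,q)$ is determined by the signs read earlier. So the signs read are independent and fair. As $r$ is arbitrary, the binary digits of the coordinates of all the $X_i$ are independent and fair. This proves the first assertion. It also shows that a.s. $X_i$ lies in every box visited by particle $i$.

The series for $K$ has independent centered normal terms. By Parseval's identity it converges, and its covariance $\min(s,t)\sum_v c_v(f)c_v(g)\lambda(v)$ is that in (1).

Finally, $S_n(h_v)=\sum_{q\le N_{v,n}}\varepsilon_v(q)=W_v(T_{v,n})$, while $K(h_v;n)=W_v(n\lambda(v))$. ∎

It suffices to prove the theorem for this sample. Indeed, if the sample is given in advance, the extra uniform variable of N3 allows us to draw $(W_v)$ from its conditional law given $(X_i)$. This reproduces the joint law just constructed ([8], Theorem 6.10).

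**LEMMA 2.** *Almost surely, for all large $n$ and all boxes $v$ with $n\lambda(v)\ge1$,*
$$|T_{v,n}-n\lambda(v)|\le3(n\lambda(v))^{1/2}\log n,\tag{5}$$
$$|\Delta_{v,n}|\le5(n\lambda(v))^{1/4}\log n.\tag{6}$$

**PROOF.** Write $\mu=n\lambda(v)$. Since $\pi^2/8>1$, we have $Ee^{\theta\sigma}\le1+\theta+C\theta^2$ for $|\theta|\le1$. The count $N_{v,n}$ is binomial and independent of $W_v$, so
$$Ee^{\theta T_{v,n}}=\big(1+\lambda(v)(Ee^{\theta\sigma}-1)\big)^n\le\exp(\mu\theta+C\mu\theta^2).$$
Markov's inequality with $\theta=\pm\mu^{-1/2}$ shows that (5) fails with probability at most $Cn^{-3}$.

Put $s=3\mu^{1/2}\log n$ and $x=5\mu^{1/4}\log n$. By the reflection principle,
$$P\Big\{\sup_{t\ge0,\ |t-\mu|\le s}|W_v(t)-W_v(\mu)|>x\Big\}\le4e^{-x^2/(2s)}\le4n^{-3}.$$
In view of (4), inequality (6) also fails with probability at most $Cn^{-3}$. Fewer than $2n$ boxes have $\mu\ge1$, so the Borel–Cantelli lemma applies. ∎

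Next we approximate the domains by unions of squares.

**LEMMA 3.** *For every $j\ge1$ one can assign to each $A\in Q$ two unions of $j$-squares, $A_j^-\subset A\subset A_j$, so that*

(i) *at most $\exp(Cj2^j)$ different pairs $(A_j^-,A_j)$ occur;*

(ii) $\lambda(A_j\setminus A_j^-)\le C4^{-j}$;

(iii) *for $l<4j$, at most $C2^{l/2}$ boxes $v$ of level $l$ have $c_v(A_j)\ne0$.*

**PROOF.** For each $A$ fix a boundary curve $z$ as in N2. Let $U(\delta)$ be the set of points of $I^2$ within distance $\delta$ of the curve. As $z$ is $L$-Lipschitz, $U(\delta)$ is covered by $\lceil1/\delta\rceil$ squares of side $2(L+1)\delta$. Its area is also at most $1$, so
$$\lambda(U(\delta))\le C\delta\qquad(\delta>0).\tag{7}$$

Divide $[0,1]$ at the multiples of $2^{-j}$ and, for each corner $t$, at $4^{-j}\lfloor4^jt\rfloor$ and $4^{-j}\lceil4^jt\rceil$. The *code* of $A$ lists the division points $s$, each with the $j$-square containing $z(s)$. It has at most $2^j+2M+1$ entries, each with at most $(4^j+1)16^j$ possible values. So there are at most $\exp(Cj2^j)$ codes.

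Let $A_j$ be the union of the $j$-squares that meet some domain with the same code as $A$. Let $A_j^-$ be the union of those contained in every such domain. Then (i) holds.

On each interval of the division, $z$ is within $L4^{-j}$ of its linear interpolant. If there is no corner inside the interval, this follows from $|z''|\le L$. Otherwise the interval has length $4^{-j}$, and it follows from the Lipschitz bound. Consequently, if $\tilde A$ has the same code as $A$, its curve satisfies
$$\sup_t|z(t)-\tilde z(t)|\le\delta:=(2L+1)4^{-j}.$$
The linear homotopy from $z$ to $\tilde z$ stays in $U(\delta)$, so the two curves have equal winding numbers about every point outside $U(\delta)$. A point off a Jordan curve is enclosed by it exactly when the winding number is nonzero. Thus $A$ and $\tilde A$ agree outside $U(\delta)$.

A box that misses the curve $z$ lies entirely inside or entirely outside $A$. Therefore every $j$-square in $A_j\setminus A_j^-$ meets $U(\delta)$, whence $A_j\setminus A_j^-\subset U(2\delta)$. By (7) this gives (ii).

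On a box $v$ that misses $U(2\delta)$, the function $1_{A_j}=1_A$ is constant, so $c_v(A_j)=0$. The other boxes of level $l<4j$ lie in $U(2\delta+2^{1-l/2})$, which has area at most $C2^{-l/2}$. Each of them has area $2^{-l}$, and (iii) follows. ∎

**N8.** Put $\bar K(A;n)=\lim_jK(A_j;n)$ where the limit exists, and $0$ elsewhere. By (1) and Lemma 3(ii),
$$E\big(K(A_j;n)-K(A;n)\big)^2\le Cn4^{-j}.$$
This is summable in $j$, so $\bar K$ is a version of $K$.

**LEMMA 4.** *Almost surely, for all large $n$, all integers $k$ with $n^{1/8}\le2^k\le n^{1/4}$, and all $A\in Q$,*
$$|S_n(A)-S_n(A_k)|+|\bar K(A;n)-K(A_k;n)|\le C(nk2^{-k})^{1/2}.$$

**PROOF.** Let $\mathcal F_j$ consist of the functions $1_{A_{j+1}}-1_{A_j}$ and $1_{A_j}-1_{A_j^-}$ for $A\in Q$. By Lemma 3 there is $b=b(L,M)\ge1$ such that $\mathcal F_j$ has at most $\exp(bj2^j)$ members, each with $|f|\le1$ and $\int f^2d\lambda\le b4^{-j}$. For $f\in\mathcal F_j$, the bound
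$$Ee^{\theta Z}\le\exp(\theta^2nb4^{-j})$$
holds for $Z=K(f;n)$ and all $\theta$. It also holds for $Z=S_n(f)$ and $|\theta|\le1$, because $e^x\le1+x+x^2$ on $[-1,1]$.

Put $r_j=(nj2^{-j})^{1/2}$ and take $\theta=\pm(j8^j/n)^{1/2}$. Markov's inequality gives
$$P\{|Z|>3br_j\}\le2\exp(-2bj2^j).$$
We use this for $K$ at all $j$, and for $S_n$ at $j\le m:=\lceil\frac5{16}\log_2n\rceil$. The latter is allowed because $m8^m\le n$ for large $n$. Summed over $f\in\mathcal F_j$ and over $j$ with $2^j\ge n^{1/8}$, these probabilities total at most $C\exp(-n^{1/8})$. By the Borel–Cantelli lemma, a.s. all these inequalities $|Z|\le3br_j$ hold for large $n$.

Since $\sum_{j\ge k}r_j\le Cr_k$, the limit in N8 then exists for every $A$, and telescoping gives
$$|\bar K(A;n)-K(A_k;n)|\le Cr_k,\qquad|S_n(A_m)-S_n(A_k)|\le Cr_k .$$
Finally, $A_m\setminus A$ is a subset of $V=A_m\setminus A_m^-$, so
$$-n\lambda(V)\le S_n(A_m\setminus A)\le S_n(V)+n\lambda(V).$$
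Here $|S_n(V)|\le3br_m\le Cr_k$ and $n\lambda(V)\le bn4^{-m}\le bn^{3/8}\le br_k$. ∎

**PROOF OF THEOREM 1.** Let $k=\lfloor\frac16\log_2n\rfloor$. The indicator of $A_k$ is constant on boxes of level $4k$, so its Haar expansion is finite and holds at every point. Both $S_n$ and $K$ vanish on constants. Hence
$$S_n(A_k)-K(A_k;n)=\sum_{l<4k}\ \sum_{v\text{ of level }l}c_v(A_k)\,\Delta_{v,n}.\tag{8}$$
By (6) and Lemma 3(iii), a.s. for large $n$ and all $A\in Q$, the absolute value of (8) is at most
$$C\sum_{l<4k}2^{l/2}(n2^{-l})^{1/4}\log n\le C2^kn^{1/4}\log n\le Cn^{5/12}\log n .$$
By Lemma 4, passing from $A_k$ to $A$ costs at most $Cn^{5/12}(\log n)^{1/2}$. This proves (2). By (1), $n^{-1/2}K(\cdot\,;n)$ is a Brownian measure, and dividing (2) by $n^{1/2}$ gives (3). ∎

## 4. Proof of Theorem 2

The improvement comes from cancellation in (8).

**LEMMA 5.** *For real numbers $a_v$ indexed by finitely many boxes,*
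$$E\prod_v\exp\Big(a_v\Delta_{v,n}-\tfrac12a_v^2\,|T_{v,n}-n\lambda(v)|\Big)\le1 .$$

**PROOF.** Choose a box $v$ of highest level in the product, and condition on all $W_u$ with $u\ne v$. This fixes $N_{v,n}$ and all the other factors, and makes $T_{v,n}$ a stopping time of $W_v$. With $H=1_{[0,T_{v,n}]}-1_{[0,n\lambda(v)]}$, the factor belonging to $v$ is
$$\exp\Big(a_v\int_0^\infty H\,dW_v-\tfrac12a_v^2\int_0^\infty H^2dt\Big).$$
This is the terminal value of a positive local martingale started at $1$, so its conditional mean is at most $1$. Remove this factor and repeat. ∎

**PROOF OF THEOREM 2.** For large $n$ let $k=\lfloor\log_2(n^{1/4}/\log n)\rfloor$. Let $G_n$ be the event that (5) holds for all $v$ with $n\lambda(v)\ge1$. On $G_n$, Lemma 3(iii) gives
$$\sum_vc_v(A_k)^2|T_{v,n}-n\lambda(v)|\le C\sum_{l<4k}2^{l/2}(n2^{-l})^{1/2}\log n\le Cn^{1/2}\log^2n .$$
Apply Lemma 5 with $a_v=\pm c_v(A_k)\,n^{-1/8}/\log n$. By (8) and Markov's inequality, for each $A$ and each $a>0$,
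$$P\big(G_n\cap\{|S_n(A_k)-K(A_k;n)|>an^{3/8}\log n\}\big)\le2\exp\big((C-a)n^{1/4}\big).$$
By Lemma 3(i), at most $\exp(Cn^{1/4})$ different sets $A_k$ occur. So for a large constant $a$ these probabilities are summable over the sets $A_k$ and over $n$. By Lemma 2, a.s. $G_n$ occurs for all large $n$. Thus (8) is a.s. $O(n^{3/8}\log n)$, uniformly in $A$. For this $k$ the bound in Lemma 4 has the same order. ∎

## 5. Proof of Theorem 3

We attach small bumps to a disc, in the manner of Schmidt's lower bound for the discrepancy of convex sets [16]. Lower bounds for strong approximation over discs themselves are due to Beck [1].

Fix a smooth function $\varphi\ge0$, not identically zero, with support in $(0,1)$. Let $m=\lceil n^{1/3}\rceil$. For $J\subset\{0,\dots,m-1\}$, let $A^J$ be the domain bounded by
$$z(t)=(\tfrac12,\tfrac12)+\eta\Big(1+m^{-2}\sum_{i\in J}\varphi(mt-i)\Big)(\cos2\pi t,\ \sin2\pi t).$$
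For a small absolute constant $\eta>0$, all these domains have area at most $1/2$ and belong to $Q(1,0)\subset Q$. They form the class $Q_n$.

The domain $A^J$ is the disjoint union of the disc $A^\emptyset$ and bumps $E_i$, $i\in J$, each of area
$$p=\pi\eta^2m^{-3}\int_0^1(2\varphi+m^{-2}\varphi^2)\,dt .$$
Thus $np$ lies between two positive absolute constants, and $p\le1/2$.

Put $D=S_n-n^{1/2}B$ and $Y_i=np+n^{1/2}B(E_i)$. Then $D(E_i)+Y_i$ is an integer, so
$$|D(E_i)|\ge R_i:=\operatorname{dist}(Y_i,\mathbb Z).$$
The variable $Y_i$ is normal, and its mean $np$ and variance $np(1-p)$ stay in a fixed compact subset of $(0,\infty)$. Hence $ER_i\ge c_1$ for an absolute constant $c_1>0$. Since $R_i\le1/2$, it follows that
$$P\Big\{\sum_iR_i\ge c_1m/2\Big\}\ge c_1 .$$
For $J=\{i:D(E_i)>0\}$ and its complement $J'$ we have, a.s.,
$$D(A^J)-D(A^{J'})=\sum_i|D(E_i)|\ge\sum_iR_i .$$
This proves the inequality with $c=c_1/4$. The last assertion follows because almost sure convergence implies convergence in probability. ∎
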